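# Storage capacity of scrambling quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed readouts of a scrambling quantum reservoir are known to lose their sensitivity to the input exponentially in the reservoir size. Here we ask how much the reservoir itself stores when both the inputs and the measurement may be tailored to it. We consider one Haar-random unitary, reused at every step, on $n_a$ accessible and $n_h\to\infty$ hidden qubits. We compute its limiting Holevo capacity exactly, uniformly in the number of steps. For unentangled inputs the capacity saturates at $2^{-n_a-1}$ nats for the entire input history, or 0.36 bits with one accessible qubit. Entangling the inputs across time gains nothing for at least $2^{n_h/70}$ steps. After many more than $4^{n_h}$ steps, however, an entangled stream transfers a full $n_h$ qubits into the same reservoir, with a fidelity that we also compute.

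## I. Introduction

Quantum reservoir processing (QRP) feeds a time series into a fixed quantum system and trains only the readout [1]. Much of its appeal rests on the hope that a large, strongly interacting register holds a rich record of the past.

Xiong et al. [2] examined this hope for extreme scramblers. For a fixed observable, they found that the influence of an input supplied $t$ steps earlier has variance $O(d_h^{-1}d_a^{-t})$, where $d_a=2^{n_a}$ and $d_h=2^{n_h}$. This allows two readings. The record could be present but hidden from simple observables, in which case a better measurement would recover it. Or the record could be absent.

In this work we decide between them by asking how much information the hidden register holds under the best encoding and the best measurement. The answer neither grows nor vanishes with the size of the register (Table I).

| Input stream | Number of steps | Capacity in nats | Result |
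|---|---|---|---|
| Unentangled | any $t$ | $\chi_t$, increasing to $1/(2d_a)$ | Theorem 1 |
| Entangled | $t\le d_h^{1/70}$ | the same $\chi_t$ | Theorem 2 |
| Entangled | $t\gg d_h^2$ | $(1-o(1))\ln d_h$ | Theorem 3 |

*Table I. Summary of results for large $d_h$.*

Several earlier works are close to ours. Keenan and Zambrini [3] studied Holevo quantities of Hamiltonian reservoirs numerically. Wang [4] obtained state overlaps for a related reused Haar model at fixed history length. For a constant pure input and $d_a\ge169$, González-Guillén, Junge and Nechita [5] proved that the stationary state has large entropy. Sá et al. [6] observed Marchenko–Pastur stationary spectra for random Kraus maps. Leontica and Green [7] derived this spectrum for *independently resampled* unitaries, and the recursion (B3) below is theirs.

A capacity requires control of one reused unitary at unbounded times, for all inputs simultaneously. This includes inputs that depend on the unitary or are entangled across time. Obtaining that control is our main technical contribution.

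## II. Preliminaries

### A. Framework of QRP

We use the model of Ref. [2]. Each step replaces the accessible qubits by an input $\beta$ and applies a fixed unitary $U$ to all qubits. The hidden register evolves under

$$\Phi_\beta(X)=\operatorname{Tr}_a[U(\beta\otimes X)U^\dagger].$$

An *input stream* is a state $\omega$ on $t$ copies of the accessible register, fed in one at a time. We write $\rho_{h_t}$ for the resulting hidden state. Unless stated otherwise, $\rho_{h_0}=I/d_h$. Then $\rho_{h_t}=\Lambda_t(\omega)$, where the channel $\Lambda_t$ is the linear extension of

$$\Lambda_t(\beta_1\otimes\cdots\otimes\beta_t)=\Phi_{\beta_t}\cdots\Phi_{\beta_1}(I/d_h).$$

It maps the maximally mixed stream to $I/d_h$.

Throughout, $U$ is Haar random, $n_a\ge1$ is fixed and $n_h\to\infty$. An error $o(1)$ is bounded by a function of $U$ alone that tends to zero in probability. It is therefore **uniform in the time, the inputs and the initial state**.

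### B. Storage capacity

Let $S$ be the von Neumann entropy in nats, and let $D(\rho)=\ln d_h-S(\rho)$ be the entropy deficit. An ensemble of streams that produces hidden states $\rho_i$ with probabilities $p_i$ has Holevo information

$$\sum_ip_iD(\rho_i)-D\Big(\sum_ip_i\rho_i\Big).\tag{1}$$

**Definition 1 (Storage capacity).** For a given $U$, let $C_t^{\rm ent}$ be the supremum of (1) over all ensembles of streams of length $t$. Let $C_t^{\rm sep}$ be the supremum over separable streams, meaning mixtures of product streams.

By Holevo's bound, these quantities limit what any measurement can learn from one run. Standard QRP uses product streams.

## III. Results

### A. Unentangled input streams

Define

$$\chi_t=\frac{1-d_a^{-t}}{d_a}\int_0^1\frac{1-v}{1-d_a^{-t-1}v}\,dv,\qquad t_w=\Big\lceil\frac{n_h+50\log_2n_h}{n_a}\Big\rceil .\tag{2}$$

The sequence $\chi_t$ is increasing, and $(1-d_a^{-t})/(2d_a)\le\chi_t\le1/(2d_a)$.

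**Theorem 1 (Capacity of an extreme scrambling reservoir).** *For all $t\ge1$,*

$$C_t^{\rm sep}=\chi_t+o(1).$$

*Moreover, $D(\rho_{h_t})\le\chi_t+o(1)$ for every separable stream, with equality for every pure product stream. For $t\ge t_w$ the same statements hold for every initial hidden state.*

For $n_a=1$, the first two values are 0.137 and 0.196 nats, and the limit is 0.25 nats. A shift register on the same qubits stores $n_h$ bits.

The constant has a simple interpretation. Discarded qubits leave entangled with the hidden register, so entropy accumulates there. The register ends up with the spectrum of a random state whose environment has dimension $d_ad_h$. Page's entropy deficit for such a state is $1/(2d_a)$ [8].

The extension to arbitrary times and initial states uses the following statement.

**Proposition 1 (Uniform washout).** *For every product stream of length $t_w$ and any two initial states, the final hidden states satisfy $\sqrt{d_h}\,\|\rho_{h_{t_w}}-\rho'_{h_{t_w}}\|_{\rm HS}=o(1)$.*

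The deficit bound cannot hold much earlier for all initial states. A pure initial state driven by pure inputs has rank at most $d_a^t$, so its deficit is at least $(n_h-tn_a)\ln2$.

*Practical consequences.* Encode independent data $s_1,\dots,s_t$ in a product stream and run the reservoir $M$ times. Any joint measurement of the $M$ hidden states, with outcome $Y$, satisfies

$$\sum_{\tau=1}^tI(s_\tau:Y)\le I(s_1\cdots s_t:Y)\le M\Big(\frac1{2d_a}+o(1)\Big).$$

By data processing, the same holds if all qubits are measured one step later. No choice of observables therefore gives a large scrambler an extensive memory per run, and each additional accessible qubit halves the limit. On the other hand, the capacity stays positive. The factor $1/d_h$ in the memory indicators of Ref. [2] thus comes from fixing the readout.

### B. Temporally entangled input streams

The last $t$ inputs span a space of dimension $d_a^t$, which soon far exceeds $d_h$. One might expect that a sender who knows $U$ can find superpositions in this space that steer the reservoir. This fails for exponentially long times.

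**Theorem 2 (No gain from temporal entanglement).** *For all $t\le d_h^{1/70}$ and every stream $\omega$, we have $D(\Lambda_t(\omega))\le\chi_t+o(1)$. In this range,*

$$C_t^{\rm ent}=\chi_t+o(1).$$

The restriction on $t$ cannot be removed. Consider the transpose channel [9]

$$\mathcal E_t=\frac{d_h}{d_a^t}\Lambda_t^\dagger,$$

which encodes $n_h$ qubits into a stream. Let $\mathcal F_t$ be the entanglement fidelity of $\Lambda_t\circ\mathcal E_t$, that is, the overlap of its Choi state with the maximally entangled state.

**Theorem 3 (Filling the reservoir).** *For all $t\ge1$,*

$$\mathcal F_t=1-\exp\!\Big[-(1-d_a^{-2})\frac{t}{d_h^2}\Big]+o(1),\qquad C_t^{\rm ent}\ge\mathcal F_t\ln d_h-\ln2 .$$

That entangled streams can eventually prepare states of a system is known as asymptotic completeness [10], and is related to forgetfulness of memory channels [11]. Theorem 3 gives an explicit rate for a reused scrambler. The rate is the weight with which a scrambled operator falls entirely on the accessible qubits in one step.

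## IV. Discussion

After washout, an extreme scrambler holds at most $1/(2d_a)+o(1)$ nats about any unentangled history, and this value is attained. The limitation belongs to the state, so it cannot be removed by designing the readout. By Eq. (1), an extensive memory requires dynamics that keep an extensive entropy deficit under driving.

Theorems 2 and 3 show that entangled streams need $2^{\Theta(n_h)}$ steps to beat this limit. We have not optimized the exponent $1/70$, and the true exponent, which is at most 2, remains open. Our results assume fixed $n_a$ and make no claim that the optimal encodings or measurements are efficient.

*Related work:* Baumann, Stein and Linnhoff-Popien [12] proved a size-independent memory ceiling caused by depolarizing noise. The limit found here arises without noise.

## References

[1] K. Fujii and K. Nakajima, Phys. Rev. Applied **8**, 024030 (2017).

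[2] W. Xiong, Z. Holmes, A. Angrisani, Y. Suzuki, T. Chotibut and S. Thanasilp, arXiv:2505.10080.

[3] N. Keenan and R. Zambrini, arXiv:2608.07677.

[4] C. Wang, arXiv:2610.34430.

[5] C. E. González-Guillén, M. Junge and I. Nechita, arXiv:1811.08847.

[6] L. Sá, P. Ribeiro, T. Can and T. Prosen, arXiv:2007.04326.

[7] S. Leontica and A. G. Green, arXiv:2505.00073.

[8] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[9] H. Barnum and E. Knill, J. Math. Phys. **43**, 2097 (2002).

[10] T. Wellens, A. Buchleitner, B. Kümmerer and H. Maassen, Phys. Rev. Lett. **85**, 3361 (2000).

[11] D. Kretschmann and R. F. Werner, arXiv:quant-ph/0502106.

[12] M. Baumann, J. Stein and C. Linnhoff-Popien, arXiv:2610.26228.

[13] M. B. Hastings, Phys. Rev. A **76**, 032315 (2007).

[14] C. Bordenave and B. Collins, Invent. Math. **237**, 221 (2024).

[15] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

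[16] S. Matsumoto and J. Novak, Int. Math. Res. Not. **2013**, 362.

[17] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000).

[18] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006).

[19] V. Strassen, Ann. Math. Statist. **36**, 423 (1965).

# Appendices

**Setting.** We abbreviate $k=d_a$, $N=d_h$ and $n=n_h$. We write $\operatorname{tr}$ for the normalized trace and put $\|X\|_{L^2}=(\operatorname{tr}X^\dagger X)^{1/2}$. The norm of a superoperator is its operator norm on $L^2$. Constants $C$ depend only on $k$, and $\#\sigma$ is the number of cycles of a permutation $\sigma$.

**Overview.** Appendix A develops Haar estimates of high order. Appendix B solves the problem for a fixed number of steps. Appendix C shows that older inputs are negligible, and Appendices D and E prove the theorems.

## Appendix A: Haar integration for a reused reservoir

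The trace method for random channels goes back to Hastings [13]. The idea of centring the factors of a Weingarten integral is due to Bordenave and Collins [14].

### 1. Preliminaries

A *monotone word* of length $\ell\ge0$ is a sequence of transpositions $w=(x_1y_1)\cdots(x_\ell y_\ell)$ in $S_m$ with $x_i<y_i$ and $y_1\le\dots\le y_\ell$. For $kN\ge m$, the Weingarten formula [15] has the absolutely convergent expansion [16]

$$\mathbb E\prod_{x=1}^mU_{a_xb_x}\bar U_{a'_xb'_x}=\sum_{\sigma\in S_m}\sum_w\frac{(-1)^\ell}{(kN)^{m+\ell}}\prod_x\delta_{a_x,a'_{\sigma(x)}}\delta_{b_x,b'_{\tau(x)}},\qquad\tau=\sigma w.\tag{A1}$$

**Lemma 1 (Centring).** *Partition $\{1,\dots,m\}$ into blocks. On the left of (A1), subtract from the product over each block its mean. Then (A1) holds with the sum restricted to a set of pairs $(\sigma,w)$, each of which has at most $2\ell$ blocks invariant under $\sigma$.*

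*Proof.* Call a block *isolated* if it is $\sigma$-invariant and no transposition of $w$ joins it to its complement. Monotone words on disjoint sets merge into a unique monotone word. Hence replacing the blocks of a family $A$ by their means gives the sum over those pairs for which all blocks of $A$ are isolated.

Summing over $A$ with signs $(-1)^{|A|}$ leaves the pairs with no isolated block. For such a pair, every invariant block meets one of the $\ell$ transpositions. ∎

For blocks of size one, $\sigma$ has at most $2\ell$ fixed points, so

$$\#\sigma\le m/2+\ell.\tag{A2}$$

### 2. Counting tensor diagrams

Factor $x$ has hidden output and input legs $o_x,i_x$ on $U$, and $\bar o_x,\bar i_x$ on $\bar U$. A *network with $s$ chains* is a contraction of the following form.

- The set $\{1,\dots,m\}$ is split into $s$ intervals, the chains. Consecutive points of a chain are joined by the *internal edges* $o_{x-1}i_x$ and $\bar o_{x-1}\bar i_x$.
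- The remaining $4s$ hidden legs are paired by $2s$ *end edges*.
- The accessible output of each $U$ is contracted with that of its own $\bar U$.
- The accessible inputs are contracted with an operator $\Omega$ on $(\mathbb C^k)^{\otimes m}$.

We use three matchings of the hidden legs. The matching $\mathsf M$ consists of the internal and end edges. The matching $\mathsf M_0$ consists of the pairs $o_xi_x$ and $\bar o_x\bar i_x$. The matching $\mathsf M_1$ consists of the pairs $o_x\bar o_{\sigma(x)}$ and $i_x\bar i_{\tau(x)}$.

The cycles of $\mathsf M\cup\mathsf M_0$ are the hidden *traces* of the network, and we denote their number by $\nu$. Let $L$ be the number of cycles of $\mathsf M\cup\mathsf M_1$, and put $e=L-m-\ell$. The term $(\sigma,w)$ in the mean of the network has modulus

$$N^e\,k^{\#\sigma-m-\ell}\,\big|\operatorname{Tr}[\Omega W_\tau]\big|,\tag{A3}$$

where $W_\tau$ permutes the tensor factors.

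**Lemma 2 (Diagram sums).**

*(i) If $\mathsf M\cup\mathsf M_0\cup\mathsf M_1$ has $q$ connected components, then $e\le2q-\nu\le\nu$.*

*(ii) If $N\ge4km^6$ and $e_0\ge0$, then*

$$\sum_{(\sigma,w):\,e\le e_0}k^\ell N^e\le(2km)^{8s}N^{e_0}.$$

*Proof.* (i) Colour the edges by their matching and glue a disc to every two-coloured cycle. This gives a closed surface with $q$ components, $4m$ vertices, $6m$ edges and $L+\nu+\#(\sigma^{-1}\tau)$ faces. Its Euler characteristic is at most $2q$. Now use $\#(\sigma^{-1}\tau)\ge m-\ell$ and $q\le\nu$.

(ii) Call $x$ *good* if it is not first in its chain, $\sigma(x-1)$ is not last in its chain, and $\tau(x)=\sigma(x-1)+1$. Let $g$ count the points that are neither first nor good.

At most $2s$ cycles of $\mathsf M\cup\mathsf M_1$ contain an end edge. The others alternate between unbarred and barred internal edges. Such a cycle has $o_{x-1}i_x$ as its only unbarred internal edge exactly when $x$ is good. Therefore $L\le2s+(m-s-g)+g/2$, that is,

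$$e\le s-\ell-g/2 .$$

There are at most $m^{2\ell}$ words of length $\ell$. A good point untouched by $w$ satisfies $\sigma(x)=\sigma(x-1)+1$. Thus $\sigma$ is determined by a list of $s+2\ell+g$ pairs $(x,\sigma(x))$, with repetitions allowed. At most $m^{2s+6\ell+2g}$ terms therefore have given values of $\ell$ and $g$.

Put $K=4km^6\le N$. For $e\le e_0$ we have $N^e\le N^{e_0}K^{e-e_0}\le N^{e_0}K^{s-\ell-g/2}$. The sum is then at most

$$N^{e_0}(Km^2)^s\sum_{\ell,g\ge0}4^{-\ell}2^{-g}\le(2km)^{8s}N^{e_0}.\qquad∎$$

## Appendix B: A fixed number of steps

### 1. The large-reservoir limit

Let $A_0=M_k(\mathbb C)$, with matrix units $e_{ij}$, be free from a Haar unitary $u$ in a tracial von Neumann algebra with trace $\varphi$. By Voiculescu's asymptotic freeness theorem [17, Ch. 4], the joint normalized $*$-moments of $U$ and $M_k\otimes I$ converge in probability to those of $u$ and $A_0$.

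Put $\mathcal T(y)=\sum_{i,j}e_{ij}ye_{ji}$. For matrices this is $I_a\otimes\operatorname{Tr}_ay$. Starting from $x_0=1$, define by linear extension

$$y_t(\beta_1\otimes\cdots\otimes\beta_t)=\beta_t\,x_{t-1}(\beta_1\otimes\cdots\otimes\beta_{t-1}),\qquad x_t(\omega)=\mathcal T\big(u\,y_t(\omega)u^*\big).$$

The matrix version of $x_t(\omega)$ is $I_a\otimes N\Lambda_t(\omega)$. That of $y_t(\omega)$ is $N\zeta$, where $\zeta$ is the state of both registers just before the last unitary. For a state $\omega\le I$, both have spectrum in $[0,k^t]$.

Each moment is a polynomial in the entries of $\omega$ with convergent coefficients. Polynomial approximation then gives, for fixed $t$ and continuous $f$,

$$\sup_\omega\big|\operatorname{tr}f(N\Lambda_t(\omega))-\varphi(f(x_t(\omega)))\big|\to0\quad\text{in probability},\tag{B1}$$

and likewise for $N\zeta$ and $y_t(\omega)$.

The algebras $A_j=u^jA_0u^{-j}$ are mutually free. Indeed, an alternating product of their centred elements is an alternating product of centred elements of $A_0$ and nonzero powers of $u$. By induction, $x_t$ lies in the algebra generated by $A_0,\dots,A_t$, and $uy_tu^*$ lies in the one generated by $A_1,\dots,A_t$. Hence **$uy_tu^*$ is free from $A_0$**, although $u$ has been reused.

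We also use the compression theorem for matrix units [18, Lecture 14]. If $y$ is free from $A_0$, the $k$ elements $e_{1j}ye_{j1}$ are free in the corner cut out by $e_{11}$, and each has free cumulants $k^{1-r}\kappa_r(y)$. Their sum has the law of $\mathcal T(y)$, so

$$\kappa_r(\mathcal T(y))=k^{2-r}\kappa_r(y).\tag{B2}$$

### 2. Pure product streams

**Lemma 3.** *For all pure product streams, $x_t(\omega)$ has the same law $\mu_t$, and $\int x\ln x\,d\mu_t=\chi_t$.*

*Proof.* By induction, $y_t$ has law $\lambda_t=(1-1/k)\delta_0+\mu_{t-1}/k$, and (B2) determines $\mu_t$.

For a law with moment series $\mathsf m(z)=\sum_{r\ge1}m_rz^r$, the $S$-transform is $S(z)=(1+z)\mathsf m^{-1}(z)/z$. Equivalently, $zS(z)$ is the compositional inverse of $\sum_r\kappa_rz^r$ [18, Lecture 18]. The first description gives $S_{\lambda_t}(z)=\frac{k(1+z)}{1+kz}S_{\mu_{t-1}}(kz)$. The second, with (B2), gives $S_{\mu_t}(z)=k^{-1}S_{\lambda_t}(z/k^2)$. We recover the recursion of Ref. [7], which telescopes from $S_{\mu_0}=1$:

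$$S_{\mu_t}(z)=\frac{1+z/k^2}{1+z/k}\,S_{\mu_{t-1}}(z/k)=\frac{1+bz}{1+az},\qquad a=k^{-1},\quad b=k^{-t-1}.\tag{B3}$$

Let $v(s)=\int\frac{sx}{1+sx}\,d\mu_t$. Equation (B3) says that

$$s(1-v)(1-av)=v(1-bv)$$

near $s=0$, and hence for all $s>0$ by analyticity. Thus $v$ increases from 0 to 1, and $v(s)/s\to1$ as $s\to0$.

Now use $x\ln x=\int_0^\infty\big(\frac x{1+s}-\frac x{1+sx}\big)\frac{ds}s$ and integrate by parts:

$$\int x\ln x\,d\mu_t=\int_0^\infty\Big(\frac1{s(1+s)}-\frac v{s^2}\Big)ds=\int_0^1\Big(\frac1v-1-\frac1s\Big)dv=(a-b)\int_0^1\frac{1-v}{1-bv}\,dv .$$

This is $\chi_t$. ∎

As $t\to\infty$, (B3) tends to the $S$-transform of the Marchenko–Pastur law with ratio $1/k$.

### 3. Entangled streams

Write $\mu\preceq\mu'$ if $\int f\,d\mu\le\int f\,d\mu'$ for every continuous convex $f$.

**Lemma 4 (Pure product streams are extremal).** *For every stream $\omega$, we have $\operatorname{law}(x_t(\omega))\preceq\mu_t$.*

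*Proof.* We use induction on $t$, the case $t=0$ being trivial. Since $\omega\mapsto\varphi(f(x_t(\omega)))$ is convex, we may take $\omega$ pure. Write its marginal on the first $t-1$ inputs as a mixture $\sum_ip_i\psi_i$ of pure states.

Let $E$ consist of a purification of the initial hidden state and the first $t-1$ discarded registers. Before the last unitary, the joint state of $E$ and the two registers is pure. So $\zeta$ has the same nonzero spectrum as the state of $E$. That state is $\sum_ip_i\Lambda^c_{t-1}(\psi_i)$, where $\Lambda_{t-1}^c$ is the complementary channel. Each $\Lambda^c_{t-1}(\psi_i)$ in turn has the nonzero spectrum of $\Lambda_{t-1}(\psi_i)$. For convex $f$ with $f(0)=0$, it follows that

$$\operatorname{Tr}f(N\zeta)\le\sum_ip_i\operatorname{Tr}f\big(N\Lambda_{t-1}(\psi_i)\big).$$

Divide by $kN$, let $N\to\infty$ and apply the induction hypothesis. This gives $\operatorname{law}(y_t(\omega))\preceq\lambda_t$.

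By Strassen's theorem [19], there are bounded classical random variables $y,y'$ with these two laws and $\mathbb E[y'\,|\,y]=y$. Take the free product of their algebra with $A_0$. Let $\mathsf E$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by $A_0$ and $y$.

The element $y'-y$ is orthogonal to all functions of $y$, and by freeness to all other reduced words of that subalgebra. Hence $\mathsf Ey'=y$. Since $\mathsf E$ is an $A_0$-bimodule map, $\mathsf E\,\mathcal T(y')=\mathcal T(y)$. Jensen's trace inequality now gives $\operatorname{law}(\mathcal T(y))\preceq\operatorname{law}(\mathcal T(y'))$. By (B2), these are the law of $x_t(\omega)$ and $\mu_t$. ∎

## Appendix C: Removing the distant past

Put $\Delta_\beta=\Phi_\beta-\mathbb E\Phi_\beta$, where $\mathbb E\Phi_\beta(X)=\operatorname{Tr}\beta\,\operatorname{Tr}X\;I/N$. Define $R_j$ as the linear extension of

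$$R_j(\beta_1\otimes\cdots\otimes\beta_j)=\Delta_{\beta_j}\cdots\Delta_{\beta_1}(I).$$

The range of $\Delta_\beta$ is traceless, so $(\mathbb E\Phi_{\beta'})\Delta_\beta=0$. Expanding each $\Phi_\beta$ therefore gives

$$N\Lambda_t(\omega)=I+\sum_{j=1}^tR_j(\omega^{(j)}),\tag{C1}$$

where $\omega^{(j)}$ is the marginal on the last $j$ inputs.

### 1. A bound for all entangled streams

**Lemma 5.** *Let $\delta_j=\sup_\omega\|R_j(\omega)\|_{L^2}$, with the supremum over all states. If $N\ge4k(4j^2)^6$, then*

$$\mathbb E\,\delta_j\le Cj^{16}\big(k^{-j/2}+N^{-1/4}\big).$$

*Proof.* Define a Hermitian operator $Q$ on $(\mathbb C^k)^{\otimes2j}$ by

$$\operatorname{Tr}[Q(\omega\otimes\omega')]=\operatorname{tr}[R_j(\omega)R_j(\omega')].$$

Take $p=2j$. Then $\delta_j^{2p}\le\|Q\|^p\le\operatorname{Tr}Q^p=\operatorname{Tr}[Q^{\otimes p}W_\gamma]$, where $\gamma$ cyclically shifts $p$ groups of $2j$ points.

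The right side is $N^{-p}$ times a network with centred blocks of size one. It has $m=2jp$, $s=2p$ and $\Omega=W_\gamma$. Its $\nu=p$ traces correspond to the groups. By (A3), its terms have modulus $N^ek^\theta$, where

$$\theta=\#\sigma+\#(\gamma\tau)-m-\ell .$$

Let $b$ be the number of groups that are not $\tau$-invariant. We need three bounds.

First, each of these $b$ groups is connected to another group. So $q\le p-b/2$, and Lemma 2(i) gives $e\le p-b$.

Second, $\tau$ is a product of $m-\#\sigma+\ell$ transpositions and $\#\gamma=2j$. Hence $\theta\le2j$.

Third, at most $2jb$ cycles of $\gamma\tau$ meet the non-invariant groups. Every other cycle advances by one group at each step, so it has length at least $p$. Hence $\#(\gamma\tau)\le2jb+2j$, and (A2) gives $\theta\le2j-j(p-2b)$.

Apply Lemma 2(ii) for each $b$ with $e_0=p-b$. With $\varepsilon=\max(k^{-j},N^{-1/2})$, we obtain

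$$\mathbb E\operatorname{Tr}Q^p\le k^{2j}(2km)^{16p}\sum_{b=0}^pN^{-b}k^{-j\max(p-2b,0)}\le(p+1)\,k^{2j}(2km)^{16p}\varepsilon^p .$$

Take the $2p$-th root and use $m=4j^2$. ∎

### 2. Proof of Proposition 1: Uniform washout

Let $t=t_w$, which is at most $2n$ for large $n$, and let $p=n^2$. For fixed states $\alpha_1,\dots,\alpha_t$, put $T=\Delta_{\alpha_t}\cdots\Delta_{\alpha_1}$.

The superoperator trace $\operatorname{Tr}(T^\dagger T)^p$ is a network with centred blocks of size one, $m=2pt$, $s=2p$ and $\nu=2$. Its operator $\Omega$ is a state, so $|\operatorname{Tr}\Omega W_\tau|\le1$. Equations (A2) and (A3) and Lemma 2 give

$$\mathbb E\|T\|^{2p}\le N^2(2km)^{16p}k^{-pt}.$$

Let $\Theta$ be the supremum of $\|T\|$ over all choices of the $\alpha_i$. By multilinearity it is attained at pure states. Choose a $1/(4t)$-net of the unit sphere of $\mathbb C^k$ with at most $(1+8t)^{2k}$ points.

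Replacing a pure input by its nearest net point changes it by $\eta(\alpha-\alpha')$, where $\alpha,\alpha'$ are states and $0\le\eta\le1/(4t)$. Replacing all $t$ inputs thus changes $T$ by at most $\Theta/2$. So $\Theta$ is at most twice the maximum over net sequences, and

$$\mathbb E\,\Theta\le2\big[(1+8t)^{2kt}N^2\big]^{1/(2p)}(2km)^8k^{-t/2}\le Cn^{24}k^{-t/2}\le\frac{C}{n\sqrt N}.$$

The difference of two initial states is traceless and has Hilbert–Schmidt norm at most $\sqrt2$. On traceless operators, $\Phi_{\alpha_t}\cdots\Phi_{\alpha_1}$ equals $T$. The claim follows. ∎

## Appendix D: Proofs of Theorems 1 and 2

Let $f(x)=x\ln x$, so that $D(\rho)=\operatorname{tr}f(N\rho)$. We have $|f'(x)|\le x^{-1/2}+x$. For positive matrices $X,Y$, the Hoffman–Wielandt inequality therefore gives

$$|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|\le2\|X-Y\|_{L^2}^{1/2}+\|X-Y\|_{L^2}\big(\|X\|_{L^2}+\|Y\|_{L^2}\big).\tag{D1}$$

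**Times up to $t_*=\lfloor N^{1/70}\rfloor$.** Put $\Sigma_r=\sum_{r<j\le t_*}\delta_j$. For large $N$, Lemma 5 gives

$$\mathbb E\,\Sigma_r\le C\sum_{j>r}j^{16}k^{-j/2}+CN^{17/70-1/4}.$$

Hence $\mathbb E\Sigma_0$ is bounded and $\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb E\Sigma_r=0$. By (C1) and (D1), for all $r\le t\le t_*$ and all streams,

$$\big|D(\Lambda_t(\omega))-D(\Lambda_r(\omega^{(r)}))\big|\le2\Sigma_r^{1/2}+2\Sigma_r(1+\Sigma_0).$$

Also $|\chi_t-\chi_r|\le k^{-r}$. Streams of length at most $r$ are covered by (B1) and Lemmas 3 and 4. Letting $N\to\infty$ and then $r\to\infty$, we obtain, uniformly in $t\le t_*$,

$$D(\Lambda_t(\omega))\le\chi_t+o(1),\quad\text{with equality for pure product }\omega.\tag{D2}$$

By Eq. (1), $C_t^{\rm sep}\le C_t^{\rm ent}\le\chi_t+o(1)$. The uniform ensemble of computational basis streams has average output $I/N$, so it attains $\chi_t+o(1)$. This proves Theorem 2, and Theorem 1 for $t\le t_*$ with $\rho_{h_0}=I/N$.

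**All times $t\ge t_w$ and all initial states.** Note that $t_w\le t_*$ for large $N$. For a product stream $\omega$, apply Proposition 1 to its last $t_w$ inputs. It gives

$$\|N\rho_{h_t}-N\Lambda_{t_w}(\omega^{(t_w)})\|_{L^2}=o(1).$$

The second matrix has $L^2$ norm at most $1+\Sigma_0$. By (D1), the statement (D2) therefore holds with $\rho_{h_t}$ in place of $\Lambda_t(\omega)$. Convexity of $D$ extends the upper bound to separable streams.

The same comparison shows that the maximally mixed stream produces a state with deficit $o(1)$. The uniform basis ensemble therefore again attains $\chi_t+o(1)$ in Eq. (1). ∎

## Appendix E: Proof of Theorem 3

### 1. A two-copy recursion

The map $\mathcal E_t$ is a channel because $\Lambda_t(I)=k^tI/N$. Let $F$ and $F_a$ swap two copies of the hidden and accessible registers, respectively. Summing over the $k^2$ accessible Pauli operators $P$, define

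$$\Psi(X)=k^{-2}\sum_P(\Phi_P\otimes\Phi_P)(X)=k^{-1}\operatorname{Tr}_{aa'}\big[U^{\otimes2}(F_a\otimes X)U^{\dagger\otimes2}\big].$$

For every $U$, this map preserves the trace and fixes $F$.

The entanglement fidelity of a channel is $N^{-2}$ times its trace as a superoperator. Thus $\mathcal F_t=f_t/N^2$, where

$$f_t=k^{-2t}\sum_{\mathbf P}\operatorname{tr}\big[(N\Lambda_t(\mathbf P))^2\big]=N\operatorname{Tr}\big[F\,\Psi^t(I/N^2)\big]\in[1,N^2].\tag{E1}$$

Here $\mathbf P$ runs over the Pauli strings on the $t$ inputs.

Put $Z=I/N^2-F/N$, which is traceless, and $\phi(X)=\operatorname{Tr}[FX]/\operatorname{Tr}[FZ]$. Define

$$r_t=\phi(\Psi^tZ)=\frac{N^2-f_t}{N^2-1}\in[0,1].$$

The range of $\bar\Psi=\mathbb E\Psi$ lies in the span of $I$ and $F$. The Haar twirl of $I_{aa'}\otimes F$ is a multiple of the identity plus $\frac{k(N^2-1)}{k^2N^2-1}F_a\otimes F$. For traceless $X$, these two facts give

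$$\bar\Psi(X)=c\,\phi(X)Z,\qquad c=1-\frac{k^2-1}{k^2N^2-1}.$$

Let $\Gamma=\Psi-\bar\Psi$ and $h_j=N^{-1}\operatorname{Tr}[F\,\Gamma^j(I)]$. Since $\Gamma F=0$, we have $\phi(\Gamma^jZ)=-h_j/(N^2-1)$ for $j\ge1$. Applying the identity $\Psi^t=\Gamma^t+\sum_{j=0}^{t-1}\Gamma^j\bar\Psi\Psi^{t-1-j}$ to $Z$ yields

$$(N^2-1)(c\,r_{t-1}-r_t)=h_t+c\sum_{j=1}^{t-1}h_j\,r_{t-1-j}.\tag{E2}$$

### 2. The correction from reuse is negligible

We show that $H=\sum_{j\ge1}|h_j|\to0$ in probability.

*Fixed $j$.* For a Pauli string, $y_t^2=x_{t-1}^2$, and $\varphi(x_t(\mathbf P))=\operatorname{Tr}\mathbf P$. Equation (B2) with $r=1,2$ gives

$$\varphi(x_t^2)=\varphi(x_{t-1}^2)+(1-k^{-2})\varphi(x_t)^2 .$$

By (E1), $f_t\to1+(1-k^{-2})t$ for fixed $t$. The left side of (E2) equals $f_t-f_{t-1}-(N^2-1)(1-c)r_{t-1}$, so it tends to zero. By induction, each $h_j$ tends to zero in probability.

*Growing $j$.* Both $N^2h_j^2$ and $\operatorname{Tr}[(\Gamma^j)^\dagger\Gamma^j]$ are networks with $m=4j$, $s=4$ and centred blocks of size two. They have $\nu=2$ and $\nu=4$, respectively. In both, $\Omega=k^{-m/2}W_\iota$, where $\iota$ exchanges the two points of each block.

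A point is fixed by $\sigma$ or by $\iota\sigma$ exactly when $\sigma$ keeps it in its block, and no point is fixed by both. A non-invariant block contains at most one such point. By Lemma 1, the two permutations have at most $m/2+2\ell$ fixed points in total. Therefore

$$\#\sigma+\#(\iota\sigma)\le5m/4+\ell .$$

Since $\#(\iota\tau)\le\#(\iota\sigma)+\ell$, the term (A3) is at most $N^ek^{\ell-j}$. For $j\le2n^2$ and large $n$, Lemma 2 gives

$$\mathbb E\,h_j^2\le(8kj)^{32}k^{-j},\qquad\mathbb E\|\Gamma^j\|^2\le(8kj)^{32}N^4k^{-j}.$$

The first bound, together with the convergence for fixed $j$, shows that $\sum_{j<n^2}|h_j|\to0$ in probability.

By the second bound and Markov's inequality, with probability tending to one, $\|\Gamma^j\|\le k^{-j/3}$ for all $n^2\le j\le2n^2$. Submultiplicativity extends this to all $j\ge n^2$. As $|h_j|\le N\|\Gamma^j\|$, the rest of the sum also tends to zero.

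### 3. Conclusion

Equation (E2) gives $|r_t-c\,r_{t-1}|\le H/(N^2-1)$. Since $r_0=1$,

$$\sup_t|r_t-c^t|\le\frac{H}{(N^2-1)(1-c)}=o(1).$$

We have $\mathcal F_t=1-(1-N^{-2})r_t$, and $c^t-\exp[-(1-k^{-2})t/N^2]\to0$ uniformly in $t$. This proves the fidelity formula.

Finally, encode a uniformly random basis state with $\mathcal E_t$ and measure the hidden register in the same basis. The success probability is at least $\mathcal F_t$, because the maximally entangled projector is dominated by $\sum_i|ii\rangle\langle ii|$. Fano's inequality and Holevo's bound give $C_t^{\rm ent}\ge\mathcal F_t\ln N-\ln2$. ∎
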